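# Estimating the Signal Dimension When a Few Sample Eigenvalues Are Wrong

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kharouf, Rebafka and Sokolovska motivate their estimators of the signal dimension by the sensitivity of the eigengap method to one badly estimated eigenvalue. We determine how far this sensitivity can be removed. The data are Gaussian, $p/n\to c\ne1$, and a fixed number of spikes lie above the phase transition. The estimator sees only the sorted sample eigenvalues, a fixed number $s$ of which have been replaced. For real data, errors chosen independently of the sample can make a spectrum with $r$ equal spikes contiguous to a clean spectrum with $r+s$ spikes, however strong the spikes are. The worst-case error $s$ of the threshold method is therefore optimal among estimators that are consistent on clean data. For complex data, we construct an estimator that remains consistent under any $s$ errors independent of the sample, and we show that this independence is necessary. Behind the contrast is a sharp transition: the loss of one random point of a $\beta$-Laguerre ensemble can be detected with vanishing error if and only if $\beta\ge2$.**

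## I. Introduction

The dimension of a signal observed in white noise is usually read from the scree graph. Take $n$ observations in dimension $p$, with $p/n\to c$ and noise variance $\sigma^2$. Signal eigenvalues above $\sigma^2\sqrt c$ then produce outlying sample eigenvalues [3], while a weaker one cannot be detected consistently in Gaussian data [20].

Passemier and Yao [21] count the outliers through the gaps between consecutive eigenvalues. Kharouf, Rebafka and Sokolovska [15] point out that one bad eigenvalue can ruin such a local rule. They propose the more global threshold and eigenrange methods and establish consistency on clean data. If $s$ eigenvalues are wrong, the threshold estimate moves by at most $s$. Can a still more global method remove this error?

There is a reason to expect so. A noise eigenvalue that is misreported as an outlier leaves a hole in the bulk, and random matrix spectra are very rigid. The number of points in a *known* window is determined by the points outside it [12], [8]. Here, however, the position of the hole is unknown. The same difficulty arises with missing levels in nuclear spectra, for which Dyson designed his $F$-statistic (see [19]). Bohigas and Pato [5] report that attempts to locate a single missing level had failed, and later work such as [7] estimates the fraction of missing levels.

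We answer the question for Gaussian data with $c\neq1$ and fixed numbers of spikes and errors. *For real data, no estimator that is consistent on clean spectra improves on the worst-case error $s$, even when the errors are independent of the sample.* The obstruction holds at every fixed signal strength above the transition. *For complex data, the dimension can be recovered exactly despite such errors.* Errors that depend on the sample defeat every estimator in the complex case too.

The closest mathematical work concerns multiplicative chaos. The likelihood ratio for a missing point is an integral of the $\beta$-th power of a characteristic polynomial. Lambert and Najnudel [17] prove that such integrals converge for circular ensembles throughout the subcritical phase, and the circular analogue of our Theorem 1 follows from their result. We give a direct proof for sample covariance spectra. It uses the truncated second moment method of Berestycki [4] and the loop equation methods of Johansson [14] and of Bourgade, Mody and Pain [6]. Complex data sit exactly at the critical point, where we must count holes and insertions at arbitrary, possibly colliding, positions. Our use of widely separated scales there follows an idea from path detection on trees [1]. To our knowledge, the results on dimension estimation are new.

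Section II sets up the model and proves the lower bound for real data. Section III gives the estimator for complex data and shows that its assumptions are needed. Section IV concludes.

## II. A lower bound for real data

### A. Spiked population model with wrong eigenvalues

Let $y_1,\dots,y_n$ be independent centered Gaussian vectors of dimension $p$, either real ($\beta=1$) or circular complex ($\beta=2$). Their covariance has eigenvalues $\lambda_j=\alpha_j+\sigma^2$ for $j\le r$ and $\lambda_j=\sigma^2$ for $j>r$. Throughout,
$$c_n=p/n\to c\in(0,\infty)\setminus\{1\},$$
and $r$ and the $\alpha_j>\sigma^2\sqrt c$ are fixed. Put $m=\min(n,p)$ and $d=|n-p|$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_m$ be the nonzero eigenvalues of $\frac1n\sum y_iy_i^*$.

A *corruption of size $s$* replaces $\hat\lambda_i$ by a real number $v_i$ for each $i$ in a set $B$ with $|B|\le s$. The estimator sees the resulting list after sorting. The corruption is *blind* if $(B,v)$ is independent of the sample.

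Let $\mu_n$ be the Marchenko–Pastur law of the nonzero eigenvalues with ratio $c_n$ and unit variance. Its support has endpoints $a_n,b_n=(1\mp\sqrt{c_n})^2$. We write $\mu,a,b$ for the limits. For $\sigma=1$ we use the following known facts.

* **(F1)** For $j\le r$, $\hat\lambda_j\to(1+\alpha_j)(1+c/\alpha_j)>b$ in probability [3]. The other eigenvalues lie within $O_{\mathbb P}(n^{-2/3})$ of $[a_n,b_n]$, by [10] and interlacing. Their empirical law tends to $\mu$.
* **(F2)** We have $\sum_{i>r}f(\hat\lambda_i)-m\int f\,d\mu_n=O_{\mathbb P}(1)$, uniformly over functions $f$ analytic and bounded by 1 on a fixed complex neighbourhood of $[0,b]$. This follows from [2, Lemma 1.1] and interlacing.

For any $\beta>0$ and $N=m+O(1)$, the *Laguerre ensemble* $L_N$ is the exchangeable law on $(0,\infty)^N$ with density
$$\frac1{Z_N}\prod_{i<j}|x_i-x_j|^\beta\prod_i w(x_i),\qquad w(x)=x^Ae^{-\beta nx/2},\quad A=\tfrac\beta2(d+1)-1 .$$
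For $\beta=1,2$, $L_m$ is the pure noise spectrum. The law $L_{m-r}$ arises by deleting $r$ rows and $r$ columns of the noise matrix, so it satisfies the bulk statements in (F1) and (F2). Classical formulas for these ensembles and for Haar matrices are taken from [11].

We write $P\triangleleft Q$ (contiguity) if $Q(E_n)\to0$ implies $P(E_n)\to0$. This relation is transitive. It is preserved when the same randomization is applied to both laws, and under changes of $o(1)$ in total variation.

### B. Separating the spikes from the bulk

Fix $\alpha>\sqrt c$ and put $\phi_n=(1+\alpha)(1+c_n/\alpha)$. Let $P_r$ be the law of the clean list when $\sigma=1$ and $\alpha_1=\dots=\alpha_r=\alpha$. Let $Q_r$ be the law of the list formed by $r$ independent $N(\phi_n,1/n)$ variables and an independent sample from $L_{m-r}$. The next lemma is in the spirit of the supercritical likelihood approximations of [9].

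**Lemma 1.** *For $\beta=1,2$, we have $P_r\triangleleft Q_r$ and $Q_r\triangleleft P_r$.*

*Proof.* Let $t_1,\dots,t_r$ be the $r$ largest eigenvalues and $x_1,\dots,x_{m-r}$ the others. Set $x_i=0$ for $m-r<i\le p-r$. Put $\Lambda=\operatorname{diag}(t,x)$ and $\bar\alpha=\alpha/(1+\alpha)$. By rotation invariance,
$$dP_r/dP_0\propto\mathbb E\exp\big(\tfrac{\beta n\bar\alpha}2\operatorname{tr}U^*\Lambda U\big),$$
where $U$ is a uniform orthonormal $p\times r$ frame.

Multiply $U$ on the right by the unitary matrix that makes its top block positive definite. The blocks become $(I-W^*W)^{1/2}$ and $W$, where $W$ has density proportional to $\det(I-W^*W)^{\beta/2-1}$ on $\{W^*W\prec I\}$. Moreover,
$$\operatorname{tr}U^*\Lambda U=\sum_jt_j-\sum_{i,j}(t_j-x_i)|W_{ij}|^2 .$$
Hence the density of $P_r$ with respect to $dt\otimes L_{m-r}(dx)$ is proportional to
$$J\prod_{j<k}|t_j-t_k|^\beta\prod_j\Big[t_j^{\frac\beta2(n-m+1)-1}e^{-\frac{\beta nt_j}{2(1+\alpha)}}\prod_{i\le m-r}(t_j-x_i)^{\beta/2}\Big].\tag{1}$$
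Here $J=\mathbb E[\det(I-W^*W)^{\beta/2-1};\,W^*W\prec I]$, where the $W_{ij}$ are now independent centered Gaussians with variances $1/(n\bar\alpha(t_j-x_i))$.

Fix a small $\epsilon>0$ and put $U_n(t)=\int\log(t-x)\,d\mu_n(x)$. Let $E_M$ be the event on which:

* $|t_j-\phi_n|\le\epsilon$ for all $j$, and $\max_ix_i\le b+\epsilon$;
* the function $\sum_{i\le m-r}\log(t-x_i)-mU_n(t)$ and its derivative are bounded by $M$ on $|t-\phi_n|\le\epsilon$.

We claim that $1/2\le J\le C$ on $E_M$ for large $n$. The matrix $\mathbb EW^*W$ is diagonal, with entries
$$\frac{c(1+\alpha)}{\alpha(\alpha+c)}+O(\epsilon)+o(1).$$
The fraction is less than 1 because $\alpha^2>c$. By Bernstein's inequality there is $\kappa>0$ such that $\|W^*W\|\le1-\kappa$ outside an event of exponentially small probability. This proves the claim for $\beta=2$, and the lower bound for $\beta=1$.

For the upper bound when $\beta=1$, let $w_j$ be the columns of $W$ and write
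$$\det(I-W^*W)=\prod_j(1-w_j^*A_jw_j),\qquad A_j=\Big(I-\sum_{k<j}w_kw_k^*\Big)^{-1}.$$
Given the earlier columns and the direction of $w_j$, the form $w_j^*A_jw_j$ is a multiple of a $\chi^2_{p-r}$ variable. Its logarithm therefore has density at most $C\sqrt n$. It follows that $\mathbb E[\det(I-W^*W)^{-3/4};W^*W\prec I]\le Cn^{r/2}$. By Hölder's inequality, the exceptional event contributes $o(1)$ to $J$.

Now put
$$F_n(t)=\frac\beta2\Big[\frac{n-m}n\log t+\frac mnU_n(t)-\frac t{1+\alpha}\Big].$$
The Marchenko–Pastur equation gives $F_n'(\phi_n)=0$, and $F_n''$ is negative and bounded away from zero near $\phi_n$. Let $Q_r'$ be the product of $L_{m-r}$ and the law with density proportional to $\prod_{j<k}|t_j-t_k|^\beta e^{n\sum F_n(t_j)}$ on $\{\max_j|t_j-\phi_n|\le\epsilon\}$.

By (1), on $E_M$ the ratio $dP_r/dQ_r'$ equals a constant $C_n$ up to a factor bounded above and below in terms of $M$. By (F1) and (F2), $E_M$ has probability close to 1 under both laws when $M$ is large. Thus $C_n\asymp1$, and $P_r$ and $Q_r'$ are mutually contiguous.

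Finally, by Laplace's method, $\sqrt n(t_j-\phi_n)_{j\le r}$ converges in total variation under $Q_r'$ to a law with almost everywhere positive density. So $Q_r'$ and $Q_r$ are mutually contiguous. □

### C. Three estimates for the Laguerre ensemble

In this subsection $\beta>0$ is arbitrary, $(x_i)\sim L_N$, and $I\subset(a,b)$ is a compact interval. Put $R(z)=\sqrt{z-a_n}\sqrt{z-b_n}$ and
$$G(z)=\sum_i\frac1{z-x_i},\qquad G_0(z)=m\int\frac{d\mu_n(x)}{z-x}=\frac{nz-d-nR(z)}{2z},\qquad D=G-G_0 .$$
Define
$$H=zG^2+(d-nz)G+nm=zD^2-nRD,$$
$$\mathcal E=(1-\tfrac2\beta)(zG'+G)+n(N-m).$$
Integration by parts along the vector field $\psi_z(x)=x/(z-x)$ gives, for bounded Lipschitz $F$, the loop equation
$$\mathbb E[FH]=-\mathbb E[F\mathcal E]-\frac2\beta\,\mathbb E\sum_i\psi_z(x_i)\,\partial_iF.\tag{2}$$
Let $\mathcal N(u,y)=\#\{i:|x_i-u|\le2y\}$. The first estimate adapts the argument of [6].

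**Lemma 2.** *For $q\ge1$, $u\in I$ and $1/n\le y\le2$,*
$$\|D(u+\mathrm iy)\|_{L^q}\le C_q/y,\qquad\|\mathcal N(u,y)\|_{L^q}\le C_q\,ny .$$

*Proof.* Let $z=u+\mathrm iy$. We have $H=D\,\big(zG-\frac12(nz-d+nR)\big)$. Also $\operatorname{Im}(zG)\le0$, and $\operatorname{Im}R$ is bounded below by a positive constant. Hence $n|D|\le C|H|$, and then $|D|^2\le C|H|$.

Put $Y=n+|H|^{1/2}$. Since $\sum|z-x_i|^{-2}=|\operatorname{Im}G|/y\le CY/y$, we get
$$|\mathcal E|\le CY/y,\qquad\sum_i|\psi_z(x_i)\,\partial_iH|\le CY^2/y^2 .$$
For an integer $q$, take $F=H^{q-1}\bar H^q$ in (2). Hölder's inequality gives
$$\|H\|_{2q}\le C_q\|Y\|_{2q}/y\le C_q\big(n+\|H\|_{2q}^{1/2}\big)/y .$$
Thus $\|H\|_{2q}\le C_qn/y$, which proves the first bound. The second follows from $\mathcal N(u,y)\le5y|\operatorname{Im}G(z)|$. □

For $u\in I$ and $0<\eta\le1/2$, put $\tau=\log(1/\eta)$ and
$$f(x)=\log\frac{|u+\mathrm i-x|}{|u+\mathrm i\eta-x|},\qquad S(u,\eta)=\sum_if(x_i)-m\int f\,d\mu_n .$$
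This statistic is sensitive to a single point near $u$:
$$f(x)\ge\tau-1\quad\text{if }|x-u|\le2\eta.\tag{3}$$

**Lemma 3.** *Fix $\epsilon>0$. Uniformly in $u\in I$, $n^{-1+\epsilon}\le\eta\le1/2$ and $0\le\gamma\le1$,*
$$\mathbb P\big(|S(u,\eta)|\ge\gamma\tau\big)\le Ce^{-\beta\gamma^2\tau/2}.$$

*Proof.* Let $z_0=u+\mathrm i\eta$ and $z_1=u+\mathrm i$. Then $S=\operatorname{Re}\int_{z_0}^{z_1}D\,dz$ and $D=(zD^2-H)/(nR)$. For real bounded Lipschitz $g$, equation (2) yields
$$\mathbb E[Sg(S)]=\mathbb E[Ug(S)]+\mathbb E[Vg'(S)],\tag{4}$$
where
$$U=\operatorname{Re}\int_{z_0}^{z_1}\frac{zD^2+\mathcal E}{nR}\,dz,\qquad V=\operatorname{Re}\int_{z_0}^{z_1}\frac{2\sum_i\psi_z(x_i)f'(x_i)}{\beta nR}\,dz .$$

Apply Lemma 2, for a slightly larger interval, on a polynomially fine net, and then use Cauchy's estimate. Outside an event whose probability is smaller than any power of $n$, we obtain $|D|\le n^{\epsilon/3}/y$ and $|D'|\le n^{\epsilon/3}/y^2$ along the segment $z=u+\mathrm iy$. On this good event $U=O(1)$.

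To evaluate $V$, use $f'(x)=\operatorname{Re}[(z_0-x)^{-1}-(z_1-x)^{-1}]$. For $\zeta\in\{z_0,\bar z_0,z_1,\bar z_1\}$, on the good event,
$$\sum_i\frac{\psi_z(x_i)}{\zeta-x_i}=\frac{\zeta G(\zeta)-zG(z)}{z-\zeta}=\frac n2\Big(\frac{R(z)-R(\zeta)}{z-\zeta}-1\Big)+O\Big(\frac{n^{\epsilon/3}}{\eta y}\Big).$$
The error term contributes $o(1)$ to $V$. The main term is $O(n)$ unless $\zeta=\bar z_0$. In that case $R(\bar z_0)=-R(z)+O(y)$, so the main term is $nR(z)/(\mathrm i(y+\eta))+O(n)$. Therefore
$$V=\frac1\beta\int_\eta^1\frac{dy}{y+\eta}+O(1)=\frac\tau\beta+O(1).$$

Take $g(S)=e^{t\min(S,\tau)}$ with $0\le t\le\beta$, and put $\Phi(t)=\mathbb Eg(S)$. The quantities $g,g',U,V$ are always bounded by a power of $n$, so (4) gives
$$\Phi'(t)\le\mathbb E[Sg(S)]\le(C+t\tau/\beta)\Phi(t)+o(1).$$
Hence $\Phi(t)\le Ce^{t^2\tau/(2\beta)}$. Markov's inequality with $t=\beta\gamma$ bounds the upper tail. The same argument applies to $-S$. □

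For $\mathbf x=(x_1,\dots,x_{N-1})$ and $y>0$, define
$$h(\mathbf x,y)=\frac{Z_{N-1}}{Z_N}\,w(y)\prod_{i<N}|y-x_i|^\beta .$$

**Lemma 4.** *If $\beta\le2$, then $\sup_yh(\mathbf x,y)\le Cn\int h(\mathbf x,y)\,dy$ for every $\mathbf x$.*

*Proof.* Put $A'=2A/\beta$, which is of order $n$ because $c\ne1$. We can write $h(\mathbf x,y)=|\varphi(ny)|^\beta$, where $\varphi$ is a combination of the orthogonal Laguerre functions $t^{A'/2}e^{-t/2}L_k^{(A')}(t)$ with $k<N$. These are eigenfunctions of $-\partial_t\,t\,\partial_t+t/4+A'^2/(4t)$, with eigenvalues $k+(A'+1)/2$. Thus
$$\|\varphi\|_\infty^2\le\int|\varphi\varphi'|\le\frac1{A'}\int\Big(t\varphi'^2+\frac{A'^2}{4t}\varphi^2\Big)\le C\int\varphi^2\le C\|\varphi\|_\infty^{2-\beta}\int|\varphi|^\beta .$$
The substitution $t=ny$ finishes the proof. □

### D. A missing eigenvalue

Let $L_N^-$ be the law of a sample from $L_N$ after one uniformly chosen point is deleted.

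**Theorem 1.** *Let $0<\beta<2$ and $N=m-k$, with $k\ge0$ fixed. Then $L_N^-\triangleleft L_{N-1}$.*

*Proof.* Let $(\mathbf x,x_N)\sim L_N$, so that $\mathbf x\sim L_N^-$. The likelihood ratio $dL_N^-/dL_{N-1}$ is $\mathcal L=\int h(\mathbf x,y)\,dy$. For every event $E$ and every $M$,
$$L_N^-(E)\le M\,L_{N-1}(E)+\mathbb P(\mathcal L>M).$$
So it suffices to show that $\mathcal L$ is tight. By Lemma 4, there is a constant $\delta>0$ such that
$$\mathcal L\le2\int_{|y-x_N|>\delta/n}h(\mathbf x,y)\,dy.\tag{5}$$

*A typical event.* Since $\beta<2$, we can choose $\epsilon\in(0,1/2)$ with
$$\beta(1-\epsilon)^4/2>\beta-1.\tag{6}$$
For $j_0\le j\le j_1=\lfloor\log n\rfloor$, put $\tau_j=(1-\epsilon)j$ and $\eta_j=e^{-\tau_j}$. Let $\Gamma_j$ be an $e^{-j}$-net of $I$ with $O(e^j)$ points, and let $u_j$ be its point nearest to $x_N$. Define
$$\mathcal G=\{x_N\in I,\ S(u_j,\eta_j)\ge-\epsilon\tau_j/2\text{ for all }j_0\le j\le j_1\}.$$
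Exchangeability, the Cauchy–Schwarz inequality and Lemmas 2 and 3 give
$$\mathbb P\big(x_N\in I,\ |S(u_j,\eta_j)|>\tfrac{\epsilon\tau_j}2\big)\le\sum_{u\in\Gamma_j}\mathbb E\Big[\frac{\mathcal N(u,e^{-j})}N;\ |S(u,\eta_j)|>\tfrac{\epsilon\tau_j}2\Big]\le Ce^{-\beta\epsilon^2\tau_j/16}.\tag{7}$$
By Lemma 2, the Stieltjes transform of the law of $x_N$ converges to that of $\mu$ on an open set. Hence $\mathbb P(x_N\in I)\to\mu(I)$. Choosing first $I$ and then $j_0$ makes $\liminf\mathbb P(\mathcal G)$ as close to 1 as we wish. It remains to bound $\mathbb E[\mathcal L;\mathcal G]$.

*Adding a point.* Regard the integration variable $y$ in (5) as an extra point $x_{N+1}$. Comparing densities gives
$$\mathbb E[\mathcal L;\mathcal G]\le\frac{2Z_{N+1}Z_{N-1}}{Z_N^2}\ \mathbb E_{L_{N+1}}\big[|x_N-x_{N+1}|^{-\beta};\ \mathcal G,\ |x_N-x_{N+1}|>\delta/n\big],\tag{8}$$
where $\mathcal G$ still refers to the first $N$ points. Selberg's formula reads
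$$\frac{Z_{N+1}}{Z_N}=\Big(\frac{\beta n}2\Big)^{-A-1-\beta N}\,\frac{\Gamma(A+1+N\beta/2)\,\Gamma(1+(N+1)\beta/2)}{\Gamma(1+\beta/2)} .$$
It shows that the prefactor in (8) is bounded.

Suppose that $\mathcal G$ holds and $|x_N-x_{N+1}|\le e^{-j}$. Then both points lie within $2e^{-j}$ of $u_j$. By (3), the statistic $S(u_j,\eta_j)$ computed from all $N+1$ points is at least $(1-\epsilon)\tau_j$, provided $j_0$ is large. By exchangeability, Hölder's inequality and Lemmas 2 and 3 for $L_{N+1}$, this has probability at most
$$\sum_{u\in\Gamma_j}\mathbb E_{L_{N+1}}\Big[\frac{\mathcal N(u,e^{-j})^2}{N^2};\ S(u,\eta_j)\ge(1-\epsilon)\tau_j\Big]\le Ce^{-j}e^{-\beta(1-\epsilon)^4j/2}.$$

Split (8) according to whether $|x_N-x_{N+1}|$ exceeds $e^{-j_0}$, lies in $(e^{-j-1},e^{-j}]$ for some $j_0\le j<j_1$, or lies in $(\delta/n,e^{-j_1}]$. This gives
$$\mathbb E[\mathcal L;\mathcal G]\le Ce^{\beta j_0}+C\sum_{j\ge j_0}e^{(\beta-1-\beta(1-\epsilon)^4/2)j},$$
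which is finite by (6). □

### E. Optimality of the threshold method

**Theorem 2.** *Let the data be real, and fix $r\ge0$, $s\ge1$ and $\alpha>\sqrt c$. In a list drawn from $P_r$, replace $s$ uniformly chosen eigenvalues by independent $N(\phi_n,1/n)$ variables. The resulting law is contiguous to $P_{r+s}$.*

*In particular, every estimator that is consistent under $P_{r+s}$ returns $r+s$ on the corrupted list with probability tending to one. This holds even if the estimator knows $\sigma$ and $\alpha$.*

*Proof.* Let $\mathsf K$ denote this blind corruption. Lemma 1 gives $P_r\mathsf K\triangleleft Q_r\mathsf K$. Under $Q_r$, the set $B$ avoids the $r$ Gaussian values with probability tending to one. Up to $o(1)$ in total variation, $Q_r\mathsf K$ therefore consists of $r+s$ independent Gaussian values and a sample from $L_{m-r}$ with $s$ random points deleted.

Applying Theorem 1 $s$ times shows that this last sample is contiguous to $L_{m-r-s}$. Hence $Q_r\mathsf K\triangleleft Q_{r+s}\triangleleft P_{r+s}$. □

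The threshold method of [15] counts the values above a fixed level. Its error is thus at most $s$ with probability tending to one, under any corruption of size $s$. By Theorem 2, no estimator that is consistent on clean real data has a better guarantee.

## III. Exact recovery for complex data

We correct the threshold count by estimating the net number of values inserted into the bulk. We first solve the limiting form of this problem.

### A. A Gaussian counting problem

Suppose that we observe
$$\xi_k=\frac{\sqrt k}2\,g_k+e_k+\int\cos(k\theta)\,d\nu(\theta),\qquad k\ge2,\tag{9}$$
with independent standard normal $g_k$. The unknown deterministic sequence $e$ satisfies $\sum|e_k|\le s'$. The unknown deterministic measure $\nu$ is a sum of at most $s'$ terms $\pm\delta_\theta$ with $\theta\in[0,\pi]$.

**Lemma 5.** *There are integer-valued functions $\hat q_M$, each depending on finitely many $\xi_k$ and locally constant almost everywhere, such that for every fixed $s'$,*
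$$\sup_{e,\nu}\ \mathbb P\big(\hat q_M\ne\nu([0,\pi])\big)\to0\qquad\text{as }M\to\infty .$$

*Proof.* Constants may depend on $s'$.

*The rule at level $\ell$.* For $0\le j\le\ell$, put $\tau_j=\ell^{4^j}$ and $K_j=\lceil e^{\tau_j}\rceil$. Set $\tau_{-1}=0$ and $K_{-1}=1$. Define the independent processes
$$X_j(\varphi)=\sum_{K_{j-1}<k\le K_j}\frac2k\,\xi_k\cos k\varphi .$$
For $1\le j\le\ell$, *flag* each point $\varphi\in(\pi/K_j)\mathbb Z\cap[0,\pi]$ at which $|X_j(\varphi)|>\tau_j$. Start from $\hat{\mathcal S}=\{0,\pi\}$ and scan the flagged points in increasing order. Add a point to $\hat{\mathcal S}$ if it is more than $1/(2\ell)$ from all points already there. The *vote* of level $\ell$ is the integer nearest to
$$\frac1\ell\Big[\frac{X_0(0)+X_0(\pi)}2+\sum_{\varphi\in\hat{\mathcal S}\setminus\{0,\pi\}}X_0(\varphi)\Big].\tag{10}$$

*Separated atoms.* Suppose first that the points of $\mathcal S=\operatorname{supp}\nu\cup\{0,\pi\}$ are more than $1/\ell$ apart. With $\kappa_j(t)=\sum_{K_{j-1}<k\le K_j}k^{-1}\cos kt$, we have
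$$\mathbb EX_j(\varphi)=\int[\kappa_j(\varphi-\theta)+\kappa_j(\varphi+\theta)]\,d\nu(\theta)+O(1),\qquad2\operatorname{Var}X_j(\varphi)=\kappa_j(0)+\kappa_j(2\varphi).$$
Write $\|t\|$ for the distance from $t$ to $2\pi\mathbb Z$. If $\|t\|\le\pi/K_j$, then $\kappa_j(t)=\tau_j-\tau_{j-1}+O(1)$. Summation by parts gives
$$|\kappa_j(t)|\le\frac C{K_{j-1}\|t\|},\qquad|\kappa_0(t)|\le C+\big|\log\|t\|\big| .$$

Let $j\ge1$, and let $\varphi$ be more than $1/K_0$ from $\mathcal S$. Then $X_j(\varphi)$ has mean $O(1)$ and variance $\frac12(\tau_j-\tau_{j-1})+O(1)$. Using $x^2/y\ge2x-y$, we see that $\varphi$ is flagged with probability at most
$$2\exp\Big(-\frac{(\tau_j-C)^2}{\tau_j-\tau_{j-1}+C}\Big)\le C'e^{-\tau_j-\tau_{j-1}} .$$
Summing over the grids, the probability that any such point is flagged is $O(e^{-\ell})$.

Next let $\theta\in(0,\pi)$ be an atom of mass $q\ne0$. At the nearest grid point, $X_j$ has mean $q(\tau_j-\tau_{j-1})+O(1)$ and standard deviation of order $\tau_j^{1/2}$. Since $\tau_{j-1}=\tau_j^{1/4}$, this point is flagged with probability at least $1/3$ for large $\ell$. These events are independent in $j$, so the atom is missed with probability at most $(2/3)^\ell$.

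With probability tending to one, $\hat{\mathcal S}$ thus consists of exactly one point within $1/K_0$ of each point of $\mathcal S$. The process $X_0$ is independent of $\hat{\mathcal S}$. Given such a set, (10) has mean $\nu([0,\pi])+O(\ell^{-1}\log\ell)$ and variance $O(1/\ell)$. The vote is therefore correct with probability tending to one as $\ell\to\infty$, uniformly in $e$ and in separated $\nu$.

*Arbitrary atoms.* Put $\ell_1=M$, and let $\ell_{i+1}$ be the square of the highest frequency used at level $\ell_i$. Let $\hat q_M$ be the most frequent vote among the levels $\ell_1,\dots,\ell_M$, with ties broken by a fixed rule.

For all but $(s'+2)^2$ indices $i$, no distance between points of $\mathcal S$ lies in $(1/\ell_{i+1},1/\ell_i]$. For such an $i$, the set $\mathcal S$ splits into clusters of diameter at most $1/\ell_{i+1}$ that are more than $1/\ell_i$ apart. Collapse each cluster to one of its points, choosing $0$ or $\pi$ when present. The new measure is separated and has the same total mass.

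This changes $\mathbb E\xi_k$ by at most $s'k/\ell_{i+1}$. Level $\ell_i$ uses only $k\le\ell_{i+1}^{1/2}$, so the law of its data changes by $O(\ell_{i+1}^{-1/2})$ in total variation. The expected fraction of wrong votes therefore tends to zero uniformly, and Markov's inequality completes the proof. □

### B. The estimator and its consistency

Discard the $\lceil\log n\rceil$ largest and the $\lceil\log n\rceil$ smallest values of the observed list. Let $\hat\sigma^2$ be the sum of the remaining values divided by $p$. Map every value $\lambda$ of the full list to
$$\omega=\frac{\lambda/\hat\sigma^2-1-c_n}{2\sqrt{c_n}} .$$
Call the value *inner* if $|\omega|\le1+n^{-1/2}$, and let $N_{\rm out}$ be the number of other values. With $T_k$ the Chebyshev polynomials, put
$$\hat\xi_k=\sum_{\text{inner}}T_k(\omega)-m\int f_k\,d\mu_n,\qquad f_k(x)=T_k\Big(\frac{x-1-c_n}{2\sqrt{c_n}}\Big).$$
The estimator is
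$$\hat r_M=N_{\rm out}+\hat q_M(\hat\xi_2,\hat\xi_3,\dots).$$

**Theorem 3.** *Let the data be complex. There is a sequence $M_n\to\infty$, depending only on the sequence $p(n)$, with the following property. For all fixed $r$, $s$, $\sigma>0$ and $\alpha_1,\dots,\alpha_r>\sigma^2\sqrt c$,*
$$\sup\ \mathbb P(\hat r_{M_n}\ne r)\to0,$$
*where the supremum is over all blind corruptions of size $s$.*

*Proof.* By scaling, take $\sigma=1$. By conditioning, take the corruption to be deterministic.

*The clean bulk.* By [2, Theorem 1.1], the sums of the polynomials $f_k$ over all $p$ sample eigenvalues, once centered, converge jointly to centered Gaussian variables. Their covariance is that of pure noise, so they are independent with variances $k/4$ [16].

By the Marchenko–Pastur equation, the centering in [2] for a polynomial $f$ with primitive $F$ equals
$$(p-n)f(0)+\frac n{2\pi\mathrm i}\oint\frac{F(\Psi(\zeta))}{\zeta^2}\,d\zeta,\qquad\Psi(\zeta)=\zeta+\frac1n\sum_{i\le p}\frac{\zeta\lambda_i}{\zeta-\lambda_i},$$
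where the contour is a large circle. The $j$-th spike changes $\Psi$ by $n^{-1}\zeta^2[(\zeta-1-\alpha_j)^{-1}-(\zeta-1)^{-1}]$. Put $\rho_j=\alpha_j/\sqrt c>1$ and substitute $\zeta=1+\sqrt c\,z$. The resulting change in the centering of $f_k$ tends to
$$\frac1{2\pi\mathrm i}\oint\frac{z^k+z^{-k}}2\Big(\frac1{z-\rho_j}-\frac1z\Big)dz=\frac{\rho_j^k}2 .$$
By (F1), $f_k(\hat\lambda_j)\to(\rho_j^k+\rho_j^{-k})/2$. Subtracting the outliers, we obtain jointly in finitely many $k$
$$\sum_{i>r}f_k(\hat\lambda_i)-m\int f_k\,d\mu_n\ \Rightarrow\ \frac{\sqrt k}2\,g_k+e_k,\qquad e_k=-\frac12\sum_j\rho_j^{-k}.\tag{11}$$
The sequence $e$ is summable.

*The unknown variance.* The clean eigenvalues sum to $p+O_{\mathbb P}(1)$. With probability tending to one, at most $r+s$ observed values lie outside $[0,b+1]$, and the trimming removes them. Hence $\hat\sigma^2=1+O_{\mathbb P}(\log n/n)$, uniformly over corruptions.

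For $k\ge2$ we have $\int xf_k'(x)\,d\mu_n=0$. Indeed, $x\,d\mu_n$ is proportional to a semicircle law, and $T_k'$ is a multiple of a nonconstant Chebyshev polynomial of the second kind. Taylor's formula and (F2) then show that (11) still holds for $k\geq2$ with $\hat\lambda_i/\hat\sigma^2$ in place of $\hat\lambda_i$.

*The errors.* Fix $M$ and any sequence of corruptions. Pass to a subsequence along which $|B|$ is constant and every inserted value converges in $[-\infty,\infty]$. Arrange also that each corrupted index $i$ either is a fixed index at most $r$, or exceeds $r$ with $i/m$ convergent. By (F1), each removed bulk eigenvalue then converges in probability to a constant in $[a,b]$.

With probability tending to one, all true bulk eigenvalues are inner and no true outlier is. On this event
$$r=N_{\rm out}+\#\{\text{inserted inner values}\}-\#\{\text{removed bulk eigenvalues}\}.$$
The set of inserted values that are inner may depend on $\hat\sigma$, but there are at most $2^s$ possibilities. Only values with limits in $[a,b]$ need be considered. For each fixed possibility, the corresponding statistics converge in law to (9), with a deterministic $\nu$ made of at most $2s$ signed unit atoms. Its total mass is the difference of the two counts above. Since $\hat q_M$ is locally constant almost everywhere, a union bound gives
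$$\limsup_n\ \sup\ \mathbb P(\hat r_M\ne r)\le2^s\sup_{e,\nu}\mathbb P\big(\hat q_M\ne\nu([0,\pi])\big),\tag{12}$$
with $s'=\max(2s,\sum|e_k|)$.

The argument also allows convergent sequences of spikes, because [2] permits covariances that vary with $n$ and the outliers are monotone in the spikes. So (12) holds uniformly on each set
$$\Theta_i=\{r,s\le i,\ \sqrt c+1/i\le\alpha_j\le i\},$$
with a right side $\varepsilon_{M,i}$ that tends to zero as $M\to\infty$ by Lemma 5. Let $M_n\to\infty$ so slowly that, for all $i\le M_n$, the error probability on $\Theta_i$ is at most $\varepsilon_{M_n,i}+1/M_n$. This sequence works for all parameters. □

### C. Sharpness

The errors in Theorem 3 must be blind.

**Theorem 4.** *Let the data be complex, and fix $r\ge0$, $s\ge1$ and $\alpha>\sqrt c$. There is a corruption of size $s$, with $B$ depending on the sample, that turns $P_r$ into a law contiguous to $P_{r+s}$.*

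*Proof.* For $\beta=2$, $L_N$ is the determinantal process of the orthogonal projection onto $\{\sqrt w\,P:\deg P<N\}$. These spaces increase with $N$. Determinantal processes of nested finite-rank projections can be coupled so that one contains the other [13], [18]. Hence there is a randomized rule that deletes $s$ points from a sample of $L_{m-r}$ and leaves exactly a sample of $L_{m-r-s}$.

Let $\mathsf K$ apply this rule to the $m-r$ smallest eigenvalues and insert $s$ independent $N(\phi_n,1/n)$ values. Then $Q_r\mathsf K$ is within $o(1)$ of $Q_{r+s}$ in total variation. Lemma 1 gives $P_r\mathsf K\triangleleft Q_r\mathsf K\triangleleft P_{r+s}$. □

The range of $\beta$ in Theorem 1 is also exact.

**Theorem 5.** *Let $\beta\ge2$ and $N=m-k$, with $k\ge0$ fixed. Then the total variation distance between $L_N^-$ and $L_{N-1}$ tends to one.*

*Proof.* Let $\beta=2$, and let $\mathsf K$ be the blind corruption of Theorem 2 with $s=1$. By Theorem 3 and Lemma 1, with probability tending to one, $\hat r_{M_n}$ equals $k$ under $Q_k\mathsf K$ and $k+1$ under $Q_{k+1}$. Up to $o(1)$, these laws are obtained from $L_N^-$ and $L_{N-1}$ by appending the same independent Gaussian values. The claim follows.

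For $\beta>2$, choose $\gamma\in(0,1)$ with $\beta\gamma^2>2$, and put $\eta=n^{-1/2}$ and $\tau=\log(1/\eta)$. Consider the event that $S(u,\eta)\le-\gamma\tau$ at some point $u$ of an $\eta$-net of $I$ with $O(1/\eta)$ points. By Lemma 3, its probability under $L_{N-1}$ is $O(e^{\tau-\beta\gamma^2\tau/2})=o(1)$.

Under $L_N$, suppose that the point to be deleted lies in $I$, and let $u$ be the nearest net point. As in (7), $S(u,\eta)\le(1-\gamma)\tau/2$ outside an event of vanishing probability. By (3), the deletion lowers $S(u,\eta)$ by at least $\tau-1$. So the event has probability at least $\mu(I)-o(1)$ under $L_N^-$. Let $I$ increase to $(a,b)$. □

## IV. Conclusion

For Gaussian data with $c\ne1$ and fixed numbers of spikes and errors, the protection offered by a global reading of the scree graph depends on whether the data are real or complex. For real data, the threshold method of [15] already has the smallest worst-case error among estimators that are consistent on clean spectra. For complex data, the bulk reveals the net number of values it has gained or lost, provided that the errors are independent of the sample.

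The estimator of Theorem 3 uses extremely widely separated frequencies. It shows that exact recovery is possible, but we give no rate and do not propose it for practical sample sizes. Its best possible rate, a growing number of errors, non-Gaussian noise and the case $c=1$ are not treated here.
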